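# Bayesian CVaR of Bandit Regret under a Fixed Prior: Sharp Asymptotics, Phase Transitions and the Mean–CVaR Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing lower bounds on the prior-predictive (Bayesian) CVaR of regret obtain their rates from priors tuned to the horizon $T$. We study a smooth prior that stays fixed. For $K$-armed Gaussian bandits, and for linear bandits with an intercept on any polytope, we determine the optimal Bayesian CVaR with its leading constant at every tail mass $\delta=e^{-o(T)}$. Lai's $\log^2T$ law extends as long as $\delta\gg T^{-1/2}$. After a universal critical window, the prior drops out of the answer and a cascade of phase transitions begins. At $\delta=T^{-\beta}$ with $\beta>1/2$, the optimum is asymptotic to $\max_{1\le j\le d}\sqrt{j(2\beta-j)_+T\log T}$, where $d$ is the dimension of the polytope. We also find the exact trade-off with expected regret: optimal protection at this level multiplies the Bayes regret by $2\beta$.

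## I. Introduction

A Bayesian decision maker who is concerned with rare failures can replace expected loss by its Conditional Value-at-Risk. The quantity $\mathrm{CVaR}_\alpha$ averages the worst fraction $\delta=1-\alpha$ of outcomes. Under the prior-predictive law, these outcomes combine an unlucky draw of the model with unlucky observations.

Building on the interactive Fano method of Chen et al. [1], Bongole, Oechtering and Skoglund [2], [3] developed converse bounds for this criterion. They proved a lower bound $c_\alpha\sqrt T$ for two Gaussian arms, and asked for sharp $\alpha$-dependent results for $K$ arms, with matching algorithms [3]. Later work with Zamani gives a lower bound of order $\sqrt{KT\log(1/\delta)}$ [4] and bounds for episodic Markov decision processes [5]. These lower bounds use finitely supported priors, and their rates come from shrinking the gaps with $T$. They do not determine what can be achieved under a given prior.

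For expected regret, that question has a classical answer. Lai [6] showed that a fixed smooth prior gives an optimal Bayes regret asymptotic to an explicit constant times $\log^2T$. Atsidakou et al. [7] give finite-time logarithmic upper bounds, including for linear bandits. Lai's constant comes from near ties between the two best arms, as does the Bayesian simple regret in [8].

Work on regret tails has mostly been frequentist. Fan and Glynn [9] showed that algorithms optimized for the mean have heavy regret tails, which additional exploration can lighten. Simchi-Levi, Zheng and Zhu [10] found the order of the optimal trade-off between mean and tail. Tan and Weng [11] bound the CVaR of regret from above. To our knowledge, neither the fixed-prior optimum for $\alpha>0$ nor its price in Bayes regret has been determined.

We determine both. The main new effect is that ties among more than two arms control the far tail. A near tie among $j+1$ affinely independent arms has prior probability about $T^{-j/2}$. Given such a tie, the best achievable probability of regret above $x$ is about $e^{-x^2/(2jT)}$. Larger ties are thus rarer but more damaging, and they take over one after another as $\delta$ decreases.

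### A. Contributions

- We determine the optimal fixed-prior Bayesian CVaR to first order throughout the range $\log(1/\delta)=o(T)$ (Theorem 1). The answer is explicit except when $\delta\asymp T^{-1/2}$. There it is given by one variational function, common to all the action sets and priors considered.
- We determine the least Bayes regret compatible with a CVaR budget at $\delta=T^{-\beta}$, with its exact constant (Theorem 2).
- We give one algorithm, using neither the prior nor the risk level, that is asymptotically within a factor $\sqrt{9/8}$ of optimal for all $\beta\in[1,d]$ (Theorem 3).

### B. Notation

Logarithms are natural, $x_+=\max\{x,0\}$, and $\mathbb E[X;\mathcal E]=\mathbb E[X\mathbf 1_{\mathcal E}]$. We write $\mathbb P_\theta,\mathbb E_\theta$ for a fixed model and $\mathbb P,\mathbb E$ for the prior-predictive law. Limits are taken as $T\to\infty$ with the arms and the prior fixed, and $a_T\sim b_T$ means $a_T/b_T\to1$. Constants $C$ may change from line to line. They depend only on the arms, on the constant $C_0$ below, and on any parameters shown as subscripts.

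## II. Problem setup

There are $K$ arms, whose features $\phi_1,\dots,\phi_K\in\mathbb R^d$ are the vertices of a polytope of dimension $d\ge1$. The model class is the linear space
$$
\Theta=\{(c+\langle v,\phi_a\rangle)_{a\le K}:\ c\in\mathbb R,\ v\in\mathbb R^d\}\subseteq\mathbb R^K .
$$
A pull of arm $a$ returns an independent $\mathcal N(\theta_a,1)$ reward. The ordinary $K$-armed bandit is the simplex, with $d=K-1$ and $\Theta=\mathbb R^K$. For a set $A$ of arms, $\dim A$ is the affine dimension of its features.

Algorithms may randomize and may know $T$. With $\Delta_a=\max_b\theta_b-\theta_a$ and $N_a$ the number of pulls of $a$, the loss is the regret
$$
R_T=\sum_a\Delta_aN_a .
$$

A prior $\mu$ is *regular* if it has a density $f$ on $\Theta$ with the following properties:

- for some open interval $I\subseteq\mathbb R$, $f$ is continuous and positive on $\Theta\cap I^K$ and zero elsewhere;
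- $f(\theta)\le C_0e^{-\|\theta\|/C_0}$ for some $C_0$.

Examples are all nondegenerate Gaussian laws on $\Theta$ and the uniform law on $\Theta\cap(0,1)^K$. All priors on $\Theta$ below are regular. We study
$$
V_T(\alpha)=\inf_{\mathrm{Alg}}\mathrm{CVaR}_\alpha(R_T),\qquad
\mathrm{CVaR}_\alpha(X)=\min_t\Big\{t+\frac{\mathbb E(X-t)_+}{\delta}\Big\},
$$
where $\delta=1-\alpha\in(0,1]$ may depend on $T$.

Let $G$ be the difference between the two largest means. The prior enters the results only through the *tie density*
$$
\kappa=\lim_{x\downarrow0}\frac{\mathbb P(G\le x)}x .
$$
Lemma 1 in the Appendix shows that this limit exists and lies in $(0,\infty)$.

### A. Previous results

CVaR is monotone, positively homogeneous and subadditive. It equals $\max\{\mathbb E[XW]:0\le W\le1/\delta,\ \mathbb EW=1\}$ [12]. For $X\ge0$, any event $\mathcal E$ and any $\eta>0$, its two representations give
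$$
\frac{\mathbb E[X;\mathcal E]}{\max\{\delta,\mathbb P(\mathcal E)\}}\le\mathrm{CVaR}_\alpha(X)\le\frac{\mathbb EX}\delta, \tag{1}
$$
$$
\mathrm{CVaR}_\alpha(X)\le\frac1\eta\Big(1+\log\frac{\mathbb Ee^{\eta X}}\delta\Big), \tag{2}
$$
$$
\mathrm{CVaR}_\alpha(X)\le t\ \Longrightarrow\ \mathbb E(X-t)_+\le\delta t. \tag{3}
$$

In our notation, Lai's $K$-armed result reads $V_T(0)\sim\frac\kappa2\log^2T$. We do not assume it, but we use the following earlier ideas. Our screening routine has a confidence bonus of Lai's type [6] and a stopping rule reminiscent of Weitzman's [13], and it is analyzed by peeling as in [14]. The routine that follows it is a centered version of exponential weights with a variance bonus [15], [16]. The converses use the change of measure of Lai and Robbins [17] and the trace identity from optimal design [18].

## III. Results

This section states the results and outlines the arguments. Complete proofs are in the Appendix.

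We first define the function for the critical window. Let $\nu_{M,k}$ be the prior on two unit-variance Gaussian arms with means $(z\pm y/2)/\sqrt k$, where $(y,z)$ is uniform on $[-M,M]^2$. Set
$$
H_M(s)=M\inf_{k\ge1}\inf_{\mathrm{Alg}}\mathbb E_{\nu_{M,k}}\Big(\frac{R_k}{\sqrt k}-s\Big)_+,\qquad
\Phi(\tau)=\sup_{M\ge1}\inf_{s\ge0}\Big\{s+\frac{H_M(s)}\tau\Big\}.
$$
This function depends on neither the polytope nor $\mu$.

**Theorem 1 (Optimal Bayesian CVaR under a fixed prior).**

*(i) If $\delta\sqrt T\to\infty$, then*
$$
V_T(\alpha)\sim\frac{\kappa}{2\delta}\log^2(\delta^2T).
$$
*This is attained by an algorithm that uses neither $\alpha$ nor $\mu$.*

*(ii) If $\delta\sqrt T/\kappa\to\tau\in(0,\infty)$, then*
$$
V_T(\alpha)\sim\Phi(\tau)\sqrt T .
$$
*Here $0<\Phi<\infty$, $\Phi(\tau)\sim2\log^2(\tau)/\tau$ as $\tau\to\infty$, and $\Phi(\tau)\sim\sqrt{2\log(1/\tau)}$ as $\tau\to0$.*

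*(iii) If $\delta\sqrt T\to0$ and $\log(1/\delta)=o(T)$, then*
$$
V_T(\alpha)\sim\max_{1\le j\le d}\sqrt{2jT\Big(\log\frac1{\delta T^{j/2}}\Big)_+}.
$$

*Proof sketch:* In (i), the tail consists of models with gaps between about $T^{-1/2}$ and $\delta$. A gap $x$ costs $2\log(Tx^2)/x$, and gaps near zero have density $\kappa$. In (ii), the problem reduces to two arms at distance of order $T^{-1/2}$.

For (iii), a screening stage of negligible cost returns a set $S$ of nearly tied arms, with $\mathbb P(\dim S=j)$ at most about $T^{-j/2}$. A second stage on $S$ has tail exponent $x^2/(2jT)$. A multi-point change of measure near a $j$-dimensional face shows that neither factor can be improved. ∎

**Corollary 1 (Phase transitions).** *For $\delta=T^{-\beta}$,*
$$
V_T(\alpha)\sim
\begin{cases}
\frac\kappa2(1-2\beta)^2\,T^\beta\log^2T,&0\le\beta<\frac12,\\[1ex]
\Phi(1/\kappa)\sqrt T,&\beta=\frac12,\\[1ex]
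\sqrt{j(2\beta-j)\,T\log T},&\beta>\frac12,
\end{cases}
$$
*where $j$ is an element of $\{1,\dots,d\}$ nearest to $\beta$.*

*Proof:* Substitute in Theorem 1 and use $j(2\beta-j)=\beta^2-(\beta-j)^2$. ∎

The transitions occur at $\beta=\frac12,\frac32,\dots,d-\frac12$. Before the first one, the same algorithm minimizes both the mean and the CVaR to first order. After it, the two objectives conflict. To quantify this, let
$$
W_T(\alpha,t)=\inf\{\mathbb ER_T:\ \mathrm{CVaR}_\alpha(R_T)\le t\},
$$
where the infimum is over algorithms.

**Theorem 2 (Mean–CVaR frontier).** *Let $\delta=T^{-\beta}$ with $\beta>1/2$. Let $t_T=T^{\zeta+o(1)}$ with $\zeta\in[1/2,1]$, and assume $\liminf t_T/V_T(\alpha)>1$. Then*
$$
W_T(\alpha,t_T)\sim\big[1+4(\beta-\zeta)_+(1-\zeta)\big]\,\frac\kappa2\log^2T .
$$

*Proof sketch:* Errors at gaps below $t_T/T$ cannot exhaust the budget. At larger gaps, the constraint raises the required log-likelihood ratio from $\log(Tx^2)$ by $(\beta-\zeta)_+\log T$. Integrating the resulting regret over $x$ gives the formula. Two-stage algorithms attain it. ∎

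Thus a budget near the optimal CVaR costs a factor $2\beta$ in Bayes regret. Conversely, every sequence of algorithms with first-order optimal Bayes regret has $\mathrm{CVaR}_\alpha(R_T)\ge T^{\min\{\beta,1\}-o(1)}$, which is polynomially larger than $V_T(\alpha)$.

**Theorem 3 (Unknown risk level).** *There is an algorithm, depending only on $T$ and the features, such that for every regular prior and every $\beta>1/2$,*
$$
\mathrm{CVaR}_{1-T^{-\beta}}(R_T)\le(\beta+o(1))\sqrt{T\log T}.
$$
*It is asymptotically optimal at $\beta=1,\dots,d$ simultaneously, and within a factor $\sqrt{9/8}+o(1)$ of optimal for each $\beta\in[1,d]$.*

*Proof sketch:* At rate $\eta=\sqrt{(\log T)/T}$, a $j$-dimensional tie contributes an exponential moment of about $T^{j/2}$. This cancels its prior probability for every $j$, and (2) applies. ∎

## IV. Examples

### A. $K$-armed Gaussian bandits

For a regular prior with independent means of common density $f_1$ and distribution function $F_1$,
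$$
\kappa=K(K-1)\int f_1^2F_1^{K-2}.
$$
Uniform means on $(0,1)$ give $\kappa=K$. With four such arms, the optimum at $\delta=T^{-\beta}$ is as follows.

| Range of $\beta$ | Nearly tied arms | First-order value of $V_T(\alpha)$ |
|---|---|---|
| $[0,1/2)$ | 2 | $2(1-2\beta)^2T^\beta\log^2T$ |
| $(1/2,3/2]$ | 2 | $\sqrt{(2\beta-1)T\log T}$ |
| $[3/2,5/2]$ | 3 | $\sqrt{(4\beta-4)T\log T}$ |
| $[5/2,\infty)$ | 4 | $\sqrt{(6\beta-9)T\log T}$ |

### B. A combinatorial bandit

Suppose the learner selects $m$ of $N$ items, with $1\le m<N$, and observes only their total value plus standard Gaussian noise. Give the item values independent nondegenerate Gaussian priors. There are $\binom Nm$ arms, but $d=N-1$, so there are only $N-1$ transitions. The constant $\kappa$ is the density at zero of the spacing between the $m$th and $(m+1)$th largest values. In regime (iii), the optimum is asymptotically that of an ordinary $N$-armed bandit.

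**Remark 1 (Comparison with worst-case priors).** At $\delta=1/T$, the hard priors of [4] force a CVaR of order at least $\sqrt{KT\log T}$. Every fixed regular prior instead gives $V_T(\alpha)\sim\sqrt{T\log T}$, with constant one for every $K$.

## V. Conclusion and Future Work

We determined the optimal Bayesian CVaR of Gaussian bandit regret under a fixed regular prior, and its cost in expected regret. This settles the fixed-prior form of the bandit question in [3].

The results are asymptotic for a fixed action set. They do not cover exponentially small $\delta$, and we have no closed form for $\Phi$. It remains open how the cascade changes when $K$ grows with $T$, and whether it occurs in Markov decision processes with unknown transitions.

## References

[1] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu, "Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability," *NeurIPS*, 2024.

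[2] R. Bongole, T. J. Oechtering, and M. Skoglund, "Generalizing the Fano inequality further," arXiv:2601.12027.

[3] R. Bongole, T. J. Oechtering, and M. Skoglund, "Instantiating Bayesian CVaR lower bounds in interactive decision making problems," arXiv:2604.12519.

[4] R. Bongole, A. Zamani, T. J. Oechtering, and M. Skoglund, "Lower bounds for Bayesian CVaR in interactive problems with local differential privacy," arXiv:2610.28153.

[5] R. Bongole, A. Zamani, T. J. Oechtering, and M. Skoglund, "Worst-case Bayesian CVaR regret bounds for episodic Markov decision processes," arXiv:2610.28157.

[6] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Ann. Statist.*, vol. 15, 1987.

[7] A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi, "Finite-time logarithmic Bayes regret upper bounds," arXiv:2306.09136.

[8] J. Komiyama, K. Ariu, M. Kato, and C. Qin, "Rate-optimal Bayesian simple regret in best arm identification," arXiv:2111.09885.

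[9] L. Fan and P. W. Glynn, "The fragility of optimized bandit algorithms," arXiv:2109.13595.

[10] D. Simchi-Levi, Z. Zheng, and F. Zhu, "Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk," arXiv:2304.04341.

[11] C. Tan and P. Weng, "CVaR-regret bounds for multi-armed bandits," *ACML*, PMLR, 2023.

[12] H. Föllmer and A. Schied, *Stochastic Finance*, 4th ed., De Gruyter, 2016, Ch. 4.

[13] M. L. Weitzman, "Optimal search for the best alternative," *Econometrica*, vol. 47, 1979.

[14] A. Garivier and O. Cappé, "The KL-UCB algorithm for bounded stochastic bandits and beyond," *COLT*, 2011.

[15] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[16] P. L. Bartlett, V. Dani, T. P. Hayes, S. M. Kakade, A. Rakhlin, and A. Tewari, "High-probability regret bounds for bandit online linear optimization," *COLT*, 2008.

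[17] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[18] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

## Appendix: Proofs

### A. Ties under the prior

For $a\ne b$, fix $u=u^{ab}\in\Theta$ with $u_a=0$ and $u_b=1$. Let $\mathcal H_{ab}=\{\vartheta\in\Theta:\vartheta_a=\vartheta_b\}$. Normalize Lebesgue measure on $\mathcal H_{ab}$ so that $\theta=\vartheta-xu$ gives $d\theta=d\vartheta\,dx$. Let $O_{ab}$ be the relatively open subset of $\mathcal H_{ab}\cap I^K$ on which exactly $a$ and $b$ are optimal. Put
$$
\kappa_{ab}=\kappa_{ba}=\int_{O_{ab}}f\,d\vartheta .
$$
For $x>0$, define
$$
q_{ab}(x)=\int_{\mathcal H_{ab}}f(\vartheta-xu)\,\mathbf 1\{a\text{ is optimal at }\vartheta-xu\}\,d\vartheta,\qquad q=\sum_{a\ne b}q_{ab}.
$$
The optimal arm is almost surely unique. Hence, for $\psi\ge0$,
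$$
\mathbb E\sum_{a:\Delta_a>0}\psi(\Delta_a)=\int_0^\infty\psi(x)q(x)\,dx. \tag{A.1}
$$

**Lemma 1 (Ties).**

*(a) For affinely independent arms $a_0,\dots,a_j$, the vector $(\theta_{a_i}-\theta_{a_0})_{1\le i\le j}$ has density at most $Ce^{-\|y\|/C}$ at $y$. This applies to any two or three distinct arms.*

*(b) We have $q(x)\le Ce^{-x/C}$, $q_{ab}(0+)=\kappa_{ab}$, and $q(0+)=\sum_{a\ne b}\kappa_{ab}=\kappa\in(0,\infty)$.*

*Proof.* The differences in (a) are linearly independent functionals on $\Theta$. Complete them to a coordinate system and integrate the bound on $f$ over the other coordinates. No three vertices of a polytope are collinear, which proves (a). The bound on $q$ follows.

For almost every $\vartheta\in\mathcal H_{ab}$, no third arm ties with $a$ and no coordinate is an endpoint of $I$. Dominated convergence gives $q_{ab}(0+)=\kappa_{ab}$.

Every face is the set of maximizers of an affine function. By scaling and adding a constant, its values at the vertices can be placed in $I$. Hence $\kappa_{ab}>0$ when $a$ and $b$ span an edge.

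Finally, three arms lie within $x$ of one another with probability $O(x^2)$, by (a). So (A.1) gives $\mathbb P(G\le x)=\int_0^xq+O(x^2)$. ∎

### B. Screening

Draw each arm's reward sequence in advance, and let $\hat\theta_a(m)$ be the average of its first $m$ entries. Fix an integer $n\ge2$ and a real $\lambda\ge0$. For $y\ge1$ and $1\le m\le n$, put
$$
h(y)=y+3\log y,\qquad B(m)=\sqrt{\frac{2h(1+\lambda+\log(n/m))}m},\qquad w=B(n).
$$
Since $y\le h(y)\le4y$, we have $2(1+\lambda)\le nw^2\le8(1+\lambda)$.

**The routine $\mathrm{Screen}(n,\lambda)$.** An arm with $m$ pulls has index
$$
+\infty\ \ (m=0),\qquad \hat\theta_a(m)+B(m)\ \ (1\le m<n),\qquad \hat\theta_a(n)-w\ \ (m=n).
$$
Repeatedly select an arm of largest index. If it has fewer than $n$ pulls, pull it. Otherwise call it $\hat a$, stop, and return
$$
S=\{a:\ a\text{ has }n\text{ pulls and }\hat\theta_a(n)\ge\hat\theta_{\hat a}(n)-2w\}.
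$$

The routine makes between $n$ and $Kn$ pulls. Let $R^{\rm scr}$ be their total regret, and define
$$
Z=\max_a\max_{m\le n}\big(|\hat\theta_a(m)-\theta_a|-B(m)\big)_+,\qquad
D=\sum_a\Delta_a\mathbf 1\{\Delta_a\le8Z\}.
$$
The variable $Z$ depends only on the noise, so it is independent of $\theta$. Also let
$$
r_{n,\lambda}(x)=\frac{2h(1+\lambda+\log(nx^2))}x\quad\text{for }x\ge n^{-1/2},
$$
and $r_{n,\lambda}(x)=0$ otherwise.

**Lemma 2 (Screening).**

*(a) $\mathbb EZ^2+\mathbb ED\le Ce^{-\lambda}/n$.*

*(b) $\min_{a\in S}\Delta_a\le D$, $\ \max_{a\in S}\Delta_a\le4w+2Z$, and $\mathbb P(\dim S\ge j)\le Cw^j$.*

*(c) $R^{\rm scr}\le46K\sqrt{n(1+\lambda)}+\sum_a\Delta_a+nD$.*

*(d) For $\varepsilon\in(0,1/8)$, there is $\Xi\ge0$ with $\mathbb E\Xi\le C_\varepsilon(1+\lambda)$ such that*
$$
R^{\rm scr}\le(1-3\varepsilon)^{-2}\sum_ar_{n,\lambda}(\Delta_a)+\Xi .
$$
*Part (d) also holds for the routine run on any fixed subset of arms, with gaps and regret measured within that subset.*

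*Proof.*

*Step 1: Deviations.* Let $(Q_m)$ be a standard Gaussian random walk and let $H\ge1$. Split an interval $(m_0,em_0]$ into $\lceil H\rceil$ intervals with equal endpoint ratios. By the exponential maximal inequality, the probability that $|Q_m|\ge\sqrt{2mH}$ somewhere in a given piece is at most
$$
2\exp(-He^{-1/\lceil H\rceil})\le2e^{1-H}.
$$
For the whole interval it is therefore at most $CHe^{-H}$.

Apply this on $(ne^{-k},ne^{1-k}]$, for $k\ge1$, with $H=h(k+\lambda)+x^2ne^{-k}/2$. On that interval, $mB(m)+mx\ge\sqrt{2mH}$. Since $h(y)e^{-h(y)}\le4y^{-2}e^{-y}$,
$$
\mathbb P(Z>x)\le C\sum_{k\ge1}k^{-2}e^{-k-\lambda}\exp(-x^2ne^{-k}/4).
$$
Integrating against $2x\,dx$ bounds $\mathbb EZ^2$. Independence and (A.1) give $\mathbb ED\le C\,\mathbb EZ^2$. This proves (a).

*Step 2: The returned set.* Write $*$ for the optimal arm. At all times,
$$
\text{the index of }*\text{ is at least }\theta_*-Z-2w. \tag{A.2}
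$$
If $*\notin S$, the stopping rule or the definition of $S$ gives $\hat\theta_*(m)+B(m)\le\hat\theta_{\hat a}(n)-w$, where $m$ is its final number of pulls. Then $\Delta_{\hat a}\le2Z$, so $\Delta_{\hat a}\le D$.

For $a\in S$, (A.2) gives
$$
\theta_a+Z+2w\ge\hat\theta_a(n)+w\ge\hat\theta_{\hat a}(n)-w\ge\theta_*-Z-2w .
$$
The values $\hat\theta_a(n)$, $a\in S$, lie within $2w$ of one another. Condition on the noise, apply Lemma 1(a), and sum over affinely independent sets of $j+1$ arms. This proves (b).

*Step 3: A uniform regret bound.* Arms with $\Delta_a\le8Z$ cost at most $nD$ in total. An arm with $\Delta_a\le16w$ costs at most $16nw\le46\sqrt{n(1+\lambda)}$.

Suppose any other arm is pulled when it has $m\ge1$ previous pulls. By (A.2), $2B(m)\ge\Delta_a-2Z-2w\ge\Delta_a/2$. Hence
$$
m\Delta_a\le4mB(m)\le4\sqrt{8n(1+\lambda)},
$$
where we used $m(1+\log(n/m))\le n$. Applying this to the last pull proves (c).

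*Step 4: A sharp regret bound.* Put into $\Xi$ the regret of all arms with $\varepsilon\Delta_a\le\max\{Z,2w\}$. By (A.1), its mean is at most
$$
C_\varepsilon n(\mathbb EZ^2+w^2)\le C_\varepsilon(1+\lambda).
$$
Any other arm has a gap $x\ge n^{-1/2}$. Let $m_x=(1-3\varepsilon)^{-2}r_{n,\lambda}(x)/x$, so that $m_x\ge x^{-2}$. For $m_x\le m<n$ we have $B(m)\le(1-3\varepsilon)x$. By (A.2), a further pull at such a count requires $\hat\theta_a(m)-\theta_a\ge\varepsilon x$.

Let $J_a$ count the integers $m\ge m_x$ with this deviation. The arm receives at most $1+m_x+J_a$ pulls, and
$$
\mathbb E_\theta J_a\le\sum_{m\ge m_x}e^{-m\varepsilon^2x^2/2}\le\Big(1+\frac2{\varepsilon^2x^2}\Big)(nx^2)^{-\varepsilon^2}.
$$
By (A.1), the sum of $\Delta_a(1+J_a)$ over gaps at least $n^{-1/2}$ has mean at most $C_\varepsilon$. Adding it to $\Xi$ proves (d). Of the prior we used only $q(x)\le Ce^{-x/C}$, which holds for every subset of arms by Lemma 1(a). ∎

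We record two consequences.

*Mean regret.* Suppose $g\le1$ and $Y=\log(ng^2)\to\infty$. Since $q$ is bounded and $q(0+)=\kappa$, we have, uniformly in $\lambda$,
$$
\int_0^gr_{n,\lambda}\,q=\int_0^Yh(1+\lambda+y)\,q(e^{y/2}/\sqrt n)\,dy\sim\kappa\Big(\frac{Y^2}2+\lambda Y\Big). \tag{A.3}
$$
Also $\int_1^\infty r_{n,\lambda}q\le C(1+\lambda+\log n)$. Hence, as $n\to\infty$,
$$
\mathbb ER^{\rm scr}\le(\kappa+o(1))\big(\tfrac12\log^2n+\lambda\log n\big). \tag{A.4}
$$

*Two-stage algorithms.* Run $\mathrm{Screen}(n,\lambda)$ with $n\le T$, and then a second routine on $S$ for $T$ rounds with fresh rewards. The actual algorithm stops after $T$ pulls in total, which can only reduce its regret.

Let $R^S$ be the second-stage regret relative to the best arm in $S$, and put $\tilde R=R^S\mathbf 1\{Z\le w\}$. If $Z>w$, every gap in $S$ is at most $6Z$, so the whole second stage costs at most $TD$. If $Z\le w$, it costs at most $TD+R^S$. Thus
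$$
R_T\le R^{\rm scr}+TD+\tilde R. \tag{A.5}
$$
The variable $\sum_a\Delta_a$ has an exponential moment. Lemma 2, (1) and (2) therefore give
$$
\mathrm{CVaR}_\alpha(R_T)\le\mathrm{CVaR}_\alpha(\tilde R)+46K\sqrt{n(1+\lambda)}+C\log\frac e\delta+\frac{CTe^{-\lambda}}{n\delta}. \tag{A.6}
$$
On $\{Z\le w\}$, every $a\in S$ satisfies
$$
\Delta_a\le6w,\qquad|\theta_a-\hat\theta_a(n)|\le2w,\qquad|\theta_a-\hat\theta_{\hat a}(n)|\le4w. \tag{A.7}
$$
In particular, with $R^\circ=T\sum_a\Delta_a\mathbf 1\{\Delta_a\le6w\}$,
$$
\tilde R\le\min\{6wT,R^\circ\},\qquad\mathbb ER^\circ\le CTw^2. \tag{A.8}
$$

### C. Playing nearly tied arms

**Lemma 3 (Local exponential moment).** *Let $\dim A=j\ge1$, $\varepsilon\in(0,1)$ and $\omega\ge1$. There is $\eta_0>0$ with the following property. For each $\eta\in(0,\eta_0]$, some algorithm on $A$ satisfies*
$$
\mathbb E_\theta e^{\eta R_T^A}\le K^{2/\varepsilon}\exp\big((1+\varepsilon)j\eta^2T/2\big)
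$$
*for all $T$ and all $\theta\in\Theta$ with $\max_{a\in A}|\theta_a|\le\omega\eta$. Here $R_T^A$ is the regret relative to the best arm in $A$.*

*Proof.*

*Step 1: The algorithm.* Identify the affine hull of the features of $A$ with $\mathbb R^j$. For a distribution $p$ on $A$, let $\bar\phi_p$ and $\Sigma_p$ be the mean and covariance of the features, and let $\bar\theta_p=\sum_ap_a\theta_a$.

Fix $\gamma\in(0,1/2)$ and put $\eta'=\varepsilon\eta/2$. Keep scores $X_i$, $i\in A$, initially zero. In each round, set $\pi_i\propto e^{\eta'X_i}$ and $p=(1-\gamma)\pi+\gamma/|A|$, and define
$$
k(a,i)=(\phi_a-\bar\phi_p)^\top\Sigma_p^{-1}(\phi_i-\bar\phi_\pi),\qquad s_i=\sum_ap_ak(a,i)^2 .
$$
Draw $a\sim p$, observe the reward $Y$, and add $k(a,i)Y+\eta s_i/2$ to each $X_i$.

We have $\Sigma_p\succeq(1-\gamma)\Sigma_\pi+\gamma\Sigma_{\rm unif}$. Thus $|k|\le C_\gamma$, and direct calculation gives
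$$
\sum_i\pi_ik(a,i)=0,\qquad\sum_ap_ak(a,i)\theta_a=\theta_i-\bar\theta_\pi,
$$
$$
\bar s:=\sum_i\pi_is_i=\operatorname{tr}(\Sigma_p^{-1}\Sigma_\pi)\le\frac j{1-\gamma}.
$$

*Step 2: A potential.* Let $*$ be a best arm in $A$. The process
$$
R_t^A-X_*+\frac1{\eta'}\log\sum_ie^{\eta'X_i}
$$
dominates $R_t^A$ and starts at no more than $(\log K)/\eta'$. Its increment is
$$
\xi=\theta_*-\theta_a-k(a,*)Y-\frac\eta2s_*+\frac1{\eta'}\log\sum_i\pi_ie^{\eta'(k(a,i)Y+\eta s_i/2)}.
$$
Below, implied constants may depend on $\gamma$ and $\omega$, but not on the history or on $\eta\le1$. We have $|\xi|=O(1+|Y|)$. By Taylor's theorem, the last term of $\xi$ equals
$$
\frac\eta2\bar s+\frac{\eta'}2Y^2\sum_i\pi_ik(a,i)^2+O\big(\eta^2(1+|Y|^3)\big).
$$
Since $\mathbb E_\theta[Y^2\mid a]=1+O(\eta^2)$, the moments given the past are
$$
\mathbb E_\theta\xi=\bar\theta_\pi-\bar\theta_p-\frac\eta2s_*+\frac{\eta+\eta'}2\bar s+O(\eta^2),\qquad\mathbb E_\theta\xi^2=s_*+O(\eta).
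$$
Also $\bar\theta_\pi-\bar\theta_p\le2\gamma\omega\eta$. Expand $e^{\eta\xi}$ to second order, using the Gaussian tail of $Y$ to bound the remainder. The terms containing $s_*$ cancel, so, given the past,
$$
\mathbb E_\theta e^{\eta\xi}\le1+\eta^2\Big[2\gamma\omega+\frac{(1+\varepsilon/2)j}{2(1-\gamma)}+O(\eta)\Big].
$$
Choose $\gamma$, and then $\eta_0$, so that the bracket is at most $(1+\varepsilon)j/2$. Iterating over the rounds proves the claim. ∎

### D. Converse lemmas

Let $A_t$ be the arm pulled in round $t$, and let $e_t$ be its reward minus $\theta_{A_t}$. For $u\in\Theta$, the transcript laws satisfy
$$
\log\frac{d\mathbb P_{\theta+gu}}{d\mathbb P_\theta}=g\sum_{t\le T}u_{A_t}e_t-\frac{g^2}2\sum_aN_au_a^2. \tag{A.9}
$$

**Lemma 4 (Two-way ties).** *Fix $\varepsilon\in(0,1/2)$. Let $\rho>0$ and the interval $J\subset(0,\infty)$ depend on $T$. Suppose that $\sup J\to0$, that $\inf_{x\in J}\rho Tx^2\to\infty$, and that $4\log(\rho Tx^2)\le Tx^2$ on $J$. Then, uniformly over algorithms,*
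$$
\mathbb E[R_T;G\in J]+\frac{4\rho}{\varepsilon^2}\,\mathbb E\Big[R_T;\,G\in\varepsilon J,\ R_T\ge\frac{GT}2\Big]
\ge\frac{\kappa-o(1)}{(1+\varepsilon)^3}\int_J\frac{2\log(\rho Tx^2)}x\,dx .
$$

*Proof.*

*Step 1: Paired models.* For $a\ne b$, $\vartheta\in O_{ab}$ and $u=u^{ab}$, put $\theta=\vartheta-xu$ and $\theta'=\vartheta+\varepsilon xu$. Call $(\vartheta,x)$ *admissible* if both of the following hold:

- in both models, $a$ and $b$ are strictly better than all other arms;
- $\Delta_c(\theta)\ge xu_c^2$ for every arm $c$.

For each $\vartheta\in O_{ab}$, the pair is admissible for all small $x$. For an admissible pair, $G(\theta)=x$ and $G(\theta')=\varepsilon x$.

*Step 2: Change of measure.* Define $\ell$ by $\ell e^\ell=\rho Tx^2$. Uniformly on $J$, $\ell\sim\log(\rho Tx^2)$, and $\ell\le\log(\rho Tx^2)$ for large $T$. Thus
$$
m:=\frac{2\ell}{(1+\varepsilon)^3x^2}\le\frac T2 .
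$$
Let $\mathcal E$ be the event $\sum_c\Delta_c(\theta)N_c\le xm$. On $\mathcal E$ we have $N_b\le\sum_cN_cu_c^2\le m$, so the regret in model $\theta'$ is at least $\varepsilon xT/2$.

Use (A.9) with $g=(1+\varepsilon)x$. On $\mathcal E$, the subtracted quadratic term is at most $\ell/(1+\varepsilon)$. Stop the martingale term just before $\sum_tu_{A_t}^2$ would exceed $m$. This leaves it unchanged on $\mathcal E$ and bounds its variance by $2\ell/(1+\varepsilon)$. Chebyshev's inequality at the level $\varepsilon\ell/(1+\varepsilon)$ gives
$$
\mathbb P_\theta(\mathcal E)\le\frac3{\varepsilon^2\ell}+e^\ell\,\mathbb P_{\theta'}(\mathcal E).
$$
Now $\mathbb E_\theta R_T\ge xm(1-\mathbb P_\theta(\mathcal E))$ and $xme^\ell\le2\rho Tx$. Therefore
$$
\mathbb E_\theta R_T+\frac{4\rho}\varepsilon\,\mathbb E_{\theta'}[R_T;R_T\ge GT/2]\ge(1-o(1))\,xm .
$$

*Step 3: Integration.* Multiply by $\min\{f(\theta),f(\theta')\}$, integrate over admissible pairs with $x\in J$, and sum over ordered pairs $(a,b)$. Each $\theta$, and each $\theta'$, occurs at most once, because its best and second-best arms determine $(a,b)$. Since $d\theta=d\vartheta\,dx$ and $d\theta'=\varepsilon\,d\vartheta\,dx$, the resulting left side is at most that of the lemma. On the right, Fatou's lemma gives
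$$
\liminf_{x\downarrow0}\sum_{a\ne b}\int_{O_{ab}}\min\{f(\theta),f(\theta')\}\,\mathbf 1\{\text{admissible}\}\,d\vartheta\ge\kappa .
$$
This proves the claim. ∎

**Lemma 5 (Ties on a face).** *Fix $1\le j\le d$ and $\varepsilon\in(0,1/4)$. There is $c>0$, depending also on the prior, with the following property. If $\ell\to\infty$ and $\ell=o(T)$, then for large $T$ every algorithm satisfies*
$$
\mathbb P\big(R_T\ge(1-2\varepsilon)\sqrt{2jT\ell}\big)\ge c\,T^{-j/2}e^{-(1+2\varepsilon)\ell}.
$$

*Proof.*

*Step 1: Reference models.* Let $A$ be the vertex set of a $j$-dimensional face, allowing the whole polytope. Choose $\theta^0\in\Theta\cap I^K$ whose optimal arms are exactly $A$. Take a small ball about $\theta^0$ on which the arms outside $A$ have gaps at least some $\gamma_0>0$. Shrink it so that $f$ is bounded below on the ball of twice the radius.

Let $\mathcal R$ be the part of the smaller ball on which the means in $A$ differ by at most $T^{-1/2}$. Exact ties on $A$ form a subspace of codimension $j$. So $\mathcal R$ has volume at least a constant times $T^{-j/2}$.

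*Step 2: A bad direction for each allocation.* For every distribution $p$ on $A$, there is $u\in\Theta$ with
$$
\sum_ap_au_a^2\le1,\qquad\max_{a\in A}u_a-\sum_ap_au_a\ge\sqrt j .
$$
To see this, work in the affine hull of the face. If $\Sigma_p$ is invertible, the numbers $s_i=(\phi_i-\bar\phi_p)^\top\Sigma_p^{-1}(\phi_i-\bar\phi_p)$ have $p$-average $j$. Choose $i$ with $s_i\ge j$ and take
$$
u_a=(\phi_a-\bar\phi_p)^\top\Sigma_p^{-1}(\phi_i-\bar\phi_p)/\sqrt{s_i}.
$$
If $\Sigma_p$ is singular, take a suitable multiple of a nonzero affine function that vanishes on the support of $p$. In either case, extend the function affinely to all arms.

By compactness, there are $\gamma>0$ and a finite set $\mathcal U\subset\Theta$ with the following property. Every distribution $p$ on all the arms with $p(A^c)\le\gamma$ has some $u\in\mathcal U$ with
$$
\sum_ap_au_a^2\le1+\varepsilon,\qquad\max_{a\in A}u_a-\sum_ap_au_a\ge(1-\varepsilon)\sqrt j .
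$$
Assign the first such $u$ to $p$. Add $0$ to $\mathcal U$, and assign it to every $p$ with $p(A^c)>\gamma$.

*Step 3: Change of measure.* Let $\mathcal E_u$ be the event that $u$ is assigned to $p=(N_a/T)_a$. Fix $\theta\in\mathcal R$, and put $g=\sqrt{2\ell/T}$ and $x=(1-2\varepsilon)\sqrt{2jT\ell}$.

For $u\ne0$, the regret in model $\theta+gu$ on $\mathcal E_u$ is at least $(1-\varepsilon)\sqrt{2jT\ell}-\sqrt T$. For $u=0$, it is at least $\gamma\gamma_0T$. Both exceed $x$ for large $T$.

Each of the $|\mathcal U|$ martingale terms in (A.9) has variance $O(\ell)$. So, with $\mathbb P_\theta$-probability at least $1/2$, all of them exceed $-\varepsilon\ell$. On $\mathcal E_u$, the quadratic term for $u$ is at most $(1+\varepsilon)\ell$. The events $\mathcal E_u$ form a partition, and hence
$$
\sum_{u\in\mathcal U}\mathbb P_{\theta+gu}(R_T\ge x)\ge\tfrac12e^{-(1+2\varepsilon)\ell}.
$$
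Integrate over $\theta\in\mathcal R$. Since $g\to0$, the density $f$ is bounded below on every translate $\mathcal R+gu$. The claim follows. ∎

### E. Proof of Theorem 1(i)

Put $Y=\log(\delta^2T)\to\infty$.

*Step 1: Upper bound.* Use the first $T$ pulls of $\mathrm{Screen}(T,0)$. For $x\ge\delta$ we have $r_{T,0}(x)\le CY/\delta$. Lemma 2(d), (1) and (A.1) give
$$
\mathrm{CVaR}_\alpha(R_T)\le\frac1\delta\Big[CY+(1-3\varepsilon)^{-2}\int_0^\delta r_{T,0}\,q+C_\varepsilon\Big].
$$
By (A.3), the integral is asymptotic to $\kappa Y^2/2$. The algorithm does not depend on $\varepsilon$, which can be taken arbitrarily small.

*Step 2: Lower bound.* Apply Lemma 4 with $\rho=\varepsilon^3$ and $J=[Y/\sqrt T,\ \delta/Y]$. Its integral is asymptotic to $Y^2/2$, so
$$
(1+4\varepsilon)\,\mathbb E[R_T;G\le\delta/Y]\ge\frac{\kappa-o(1)}{(1+\varepsilon)^3}\cdot\frac{Y^2}2 .
$$
For large $T$, $\mathbb P(G\le\delta/Y)\le C\delta/Y\le\delta$. Apply (1) and let $\varepsilon\downarrow0$. ∎

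### F. Proof of Theorem 1(iii)

Put
$$
\Lambda_j=\log\frac1{\delta T^{j/2}},\qquad\Lambda=\Lambda_1,\qquad v=\max_j\sqrt{2jT(\Lambda_j)_+}.
$$
Then $\Lambda\to\infty$, $\Lambda=o(T)$, and $2T\Lambda\le v^2\le2dT\Lambda$.

*Step 1: Lower bound.* A maximizing $j$ has $\Lambda_j\ge\Lambda/d\to\infty$. Apply Lemma 5 with $\ell=(1-3\varepsilon)\Lambda_j$. For large $T$,
$$
\mathbb P\big(R_T\ge(1-2\varepsilon)\sqrt{1-3\varepsilon}\,v\big)\ge c\,\delta e^{\varepsilon\Lambda_j}\ge\delta .
$$
By (1), and since $\varepsilon$ is arbitrary, $\liminf V_T(\alpha)/v\ge1$.

*Step 2: The algorithm.* Fix $\varepsilon\in(0,1)$ and run $\mathrm{Screen}(\lceil\varepsilon T\rceil,\Lambda)$. If $S$ is a single arm, play it. If $\dim S=j\ge1$, subtract $\hat\theta_{\hat a}(n)$ from all later rewards and run the algorithm of Lemma 3 on $S$ with $\eta_j=v/(jT)$.

We have $\eta_j\to0$ and $w\le C_\varepsilon\sqrt{\Lambda/T}$. So $4w\le\omega\eta_j$ for an $\omega$ that does not depend on $T$. By (A.7), Lemma 3 applies on $\{Z\le w\}$, conditionally on $\theta$ and the first-stage noise.

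*Step 3: Its tail.* Use $x_+\le e^{\eta x}/\eta$, Lemma 3 and Lemma 2(b):
$$
\mathbb E\big(\tilde R-(1+\varepsilon)v\big)_+\le C_\varepsilon\sum_{j=1}^d\frac{w^j}{\eta_j}\exp\Big(-\frac{(1+\varepsilon)v^2}{2jT}\Big).
$$
For every $j$, we have $v^2/(2jT)\ge\max\{\Lambda_j,\Lambda/d\}$ and $T^{-j/2}e^{-\Lambda_j}=\delta$. The right side is therefore at most
$$
C_\varepsilon\,\frac Tv\,\Lambda^{d/2}e^{-\varepsilon\Lambda/d}\,\delta=o(\delta v).
$$
Hence $\mathrm{CVaR}_\alpha(\tilde R)\le(1+\varepsilon+o(1))v$. The other terms of (A.6) total at most
$$
C\sqrt\varepsilon\,v+C(\Lambda+\log T)+C\sqrt T/\varepsilon=(C\sqrt\varepsilon+o(1))\,v .
$$
Let $\varepsilon\downarrow0$. ∎

### G. Proof of Theorem 1(ii)

*Step 1: Cells.* Fix $M\ge1$ and $\varepsilon\in(0,1)$. For each unordered pair $\{a,b\}$, choose a compact set $\mathcal C_{ab}\subset O_{ab}$ with $\int_{\mathcal C_{ab}}f\,d\vartheta\ge(1-\varepsilon)\kappa_{ab}$. With $u=u^{ab}$ and $\mathbf 1$ the all-ones vector, write
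$$
\theta=\vartheta^0+m\mathbf 1+x(\tfrac12\mathbf 1-u),\qquad\vartheta^0_a=\vartheta^0_b=0 .
$$
Then $\theta_a=m+x/2$ and $\theta_b=m-x/2$. With $\vartheta=\vartheta^0+m\mathbf 1$, we still have $d\theta=d\vartheta\,dx$.

A *cell* is given by a value of $\vartheta^0$, an integer $i$, and the conditions
$$
|x|\le M/\sqrt T,\qquad|m-2iM/\sqrt T|\le M/\sqrt T .
$$
Keep the cells that meet $\mathcal C_{ab}$. For large $T$, all arms other than $a$ and $b$ have gaps at least some fixed $\gamma_0>0$ on these cells. In particular, the cells kept for different pairs are disjoint. Within each kept cell, $f$ varies by a factor $1+o(1)$, uniformly.

*Step 2: Lower bound.* On a given cell, any other arm $c$ has mean $\vartheta^0_c+(1-u_c)\theta_a+u_c\theta_b$. Its reward can be simulated exactly from a bounded number of pulls of $a$ and $b$. One takes this combination of the sample means, with enough pulls to make its variance at most one, and adds independent Gaussian noise. These pulls cost at most $CM/\sqrt T\le\gamma_0$.

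Every algorithm therefore yields a two-armed algorithm whose first $T$ pulls have no larger regret on the cell. After subtracting $2iM/\sqrt T$ from the means, the uniform law on the cell is $\nu_{M,T}$. So the cell average of $\mathbb E_\theta(R_T-s\sqrt T)_+$ is at least $\sqrt T\,H_M(s)/M$.

Each cell has width $2M/\sqrt T$ in $x$, and $2\sum_{\{a,b\}}\kappa_{ab}=\kappa$. Integrating over the kept cells gives, uniformly over $s\ge0$ and over algorithms,
$$
\mathbb E(R_T-s\sqrt T)_+\ge(1-\varepsilon-o(1))\,\kappa H_M(s).
$$
Insert this in the definition of CVaR, let $\varepsilon\downarrow0$, and take the supremum over $M$. This gives
$$
\liminf V_T(\alpha)/\sqrt T\ge\Phi(\tau).
$$
By (A.6) and (A.8) with $n=T$ and $\lambda=0$, we have $V_T(\alpha)=O(\sqrt T)$. Hence $\Phi(\tau)<\infty$.

*Step 3: The algorithm.* Fix $\varepsilon\in(0,1)$ and run $\mathrm{Screen}(\lceil\varepsilon T\rceil,2\log(1/\varepsilon))$. Then $w\sqrt T\le C_\varepsilon$. Fix a constant $M$ with $M\ge7w\sqrt T$ for all large $T$. Choose $s$, $k$ and a two-armed algorithm $\mathcal A$ of horizon $k$ such that
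$$
s+\frac M\tau\bar\psi\le\Phi(\tau)+\varepsilon .
$$
Here $\psi(y,z)$ is the expectation of $(R_k/\sqrt k-s)_+$ under $\mathcal A$ at the means $(z\pm y/2)/\sqrt k$, and $\bar\psi$ is its average over $[-M,M]^2$.

If $|S|\ne2$, play any arm of $S$. If $S=\{a,b\}$, let $m=\lceil T/k\rceil$ and $T'=km\sim T$. Draw $U$ uniformly from $[-M,M]$ and put
$$
c_0=\tfrac12\big(\hat\theta_a(n)+\hat\theta_b(n)\big)-U/\sqrt{T'} .
$$
Answer each request of $\mathcal A$ by making $m$ pulls and reporting $\sqrt m(\text{their average}-c_0)$. Then $\mathcal A$ faces the parameters
$$
y=\sqrt{T'}(\theta_a-\theta_b),\qquad z=\sqrt{T'}\big(\tfrac12(\theta_a+\theta_b)-c_0\big),
$$
and $R^S\le\sqrt{T'}R_k/\sqrt k$. On $\{Z\le w\}$, (A.7) gives $|y|\le M$ and $|z-U|\le2w\sqrt{T'}$.

*Step 4: Upper bound.* We split $\mathbb E(\tilde R-s\sqrt{T'})_+$ into three parts, all within $\{Z\le w\}$. Singletons $S$ contribute nothing.

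First, suppose that $|S|\ge3$, or that $|S|=2$ and $S$ misses the optimal arm. Then three arms lie within $6w$ of one another. By Lemma 1(a) and (A.8), this contributes at most $CTw^3=o(1)$.

Second, suppose that $|S|=2$ and $|z|>M$. Given $\theta$ and the first-stage noise, the latter has probability at most $w\sqrt{T'}/M$. By (A.8), this contributes at most $C_\varepsilon/M$.

In the remaining case, $S=\{a,b\}$ contains the optimal arm and $|z|\le M$. The conditional density of $z$ is at most $1/(2M)$, so the conditional contribution is at most
$$
\frac{\sqrt{T'}}{2M}\int_{-M}^M\psi(y,z)\,dz .
$$
On the event that $a$ or $b$ is optimal, $y$ has sub-density $(\kappa_{ab}+o(1))/\sqrt{T'}$, uniformly on $[-M,M]$, by Lemma 1(b). Summing over unordered pairs bounds this part by $\kappa M\bar\psi+o(1)$.

Substitution in (A.6) now gives
$$
\limsup\frac{V_T(\alpha)}{\sqrt T}\le\Phi(\tau)+\varepsilon+C\sqrt{\varepsilon\log(e/\varepsilon)}+\frac{C\varepsilon+C_\varepsilon/M}{\kappa\tau}.
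$$
Let $M\to\infty$ and then $\varepsilon\downarrow0$. Thus $V_T(\alpha)/\sqrt T\to\Phi(\tau)$.

*Step 5: Properties of $\Phi$.* Let $\tau_i\to\infty$ or $\tau_i\to0$, and put $\delta_i=\kappa\tau_i/\sqrt{T_i}$. Choose $T_i$ increasing so fast that $\delta_i\le1$, $\log(1/\delta_i)=o(T_i)$, and
$$
\big|V_{T_i}(1-\delta_i)/\sqrt{T_i}-\Phi(\tau_i)\big|\le\min\{1,1/\tau_i\}.
$$
Parts (i) and (iii), applied along these sequences, give the two asymptotic formulas. In particular, $\Phi(\tau)>0$ for large $\tau$. Since $\Phi$ is nonincreasing, it is positive everywhere. ∎

### H. Proof of Theorem 2

Write $t=t_T$. By Theorem 1(iii), $t\ge\sqrt T$ for large $T$.

*Step 1: Lower bound.* If $\zeta\ge\min\{\beta,1\}$, the bound is Theorem 1(i) at $\alpha=0$. Otherwise, take any algorithm with $\mathrm{CVaR}_\alpha(R_T)\le t$, and put $g=t\log(T)/T$. Apply Lemma 4 twice, with
$$
J_1=\Big[\frac{\log T}{\sqrt T},\,g\Big),\quad\rho_1=\varepsilon^3,
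\qquad\text{and}\qquad
J_2=\Big[g,\,\frac1{\log T}\Big],\quad\rho_2=\frac1{\delta t}.
$$
Its hypotheses hold because $Tx^2\ge\log^2T$ on both intervals and $\rho_2=T^{\beta-\zeta+o(1)}$.

For $J_1$, the second term in Lemma 4 is at most $4\varepsilon\,\mathbb ER_T$. For $J_2$, the event in that term implies $R_T\ge\varepsilon gT/2\ge2t$. By (3),
$$
\mathbb E[R_T;R_T\ge2t]\le2\,\mathbb E(R_T-t)_+\le2\delta t,
$$
so the term is at most $8/\varepsilon^2$. Adding the two inequalities gives
$$
(1+4\varepsilon)\,\mathbb ER_T+\frac8{\varepsilon^2}\ge\frac{\kappa-o(1)}{(1+\varepsilon)^3}\Big[\int_{J_1\cup J_2}\frac{2\log(Tx^2)}x\,dx+2\log\rho_2\int_{J_2}\frac{dx}x-O(\log T)\Big].
$$
The bracket is asymptotic to $[\frac12+2(\beta-\zeta)(1-\zeta)]\log^2T$. Let $\varepsilon\downarrow0$.

*Step 2: Upper bound for $\zeta=1/2$.* Use the algorithm from the proof of Theorem 1(iii), with $\varepsilon$ small enough to meet the budget. It has $\log n\sim\log T$ and $\lambda=(\beta-\frac12)\log T$. By (A.4),
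$$
\mathbb ER^{\rm scr}\le(\kappa\beta+o(1))\log^2T .
$$
Also $T\,\mathbb ED=o(1)$ by Lemma 2(a), and $\mathbb E\tilde R=O(\log T)$ by (A.8). Now (A.5) gives the claim.

*Step 3: Upper bound for $\zeta>1/2$.* Fix $z\in(1/2,\min\{\zeta,\beta\})$ and set
$$
n=\lceil T^{2-2z}\rceil,\qquad\lambda=(\beta+z-1)\log T .
$$
Run $\mathrm{Screen}(n,\lambda)$, and then $\mathrm{Screen}(T,0)$ on $S$. The symbols $w$, $Z$ and $D$ refer to the first stage. By (A.6) and (A.8), the CVaR is $O(T^z\sqrt{\log T})$, which is below $t$ for large $T$. Also $T\,\mathbb ED=O(T^{z-\beta})=o(1)$.

To bound $\mathbb E\tilde R$, apply Lemma 2(d) to the second stage. The remainders $\Xi$, summed over all possible sets $S$, have mean at most $C_\varepsilon$.

Work on $\{Z\le w\}$. If $S$ misses the optimal arm, each nonzero term $r_{T,0}(\theta_b-\theta_a)$ comes with a third arm within $6w$ of $b$. By Lemma 1(a), these terms have total mean at most $Cw\log^2T=o(1)$. If $S$ contains the optimal arm, the gaps within $S$ are the true gaps and are at most $6w$. By (A.3), these terms have total mean at most
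$$
\int_0^{6w}r_{T,0}\,q\sim\frac\kappa2(2z-1)^2\log^2T .
$$
Combine this with (A.4) and (A.5), and let $\varepsilon\downarrow0$:
$$
\limsup\frac{\mathbb ER_T}{\kappa\log^2T}\le2(1-z)^2+2(1-z)(\beta+z-1)+\frac{(2z-1)^2}2=\frac{1+4(\beta-z)(1-z)}2 .
$$
Finally, let $z\uparrow\min\{\zeta,\beta\}$. ∎

### I. Proof of Theorem 3

Fix an integer $k\ge2$. Run $\mathrm{Screen}(\lceil T/k^3\rceil,k\log T)$. If $S$ is a single arm, play it. Otherwise subtract $\hat\theta_{\hat a}(n)$ from later rewards, and run the algorithm of Lemma 3 on $S$ with $\varepsilon=1/k$ and $\eta=\sqrt{(\log T)/T}$.

Since $w\le C_k\eta$, Lemma 3 applies on $\{Z\le w\}$. For large $T$,
$$
\mathbb Ee^{\eta\tilde R}\le1+C_k\sum_{j=1}^dw^j\,T^{(1+1/k)j/2}\le T^{d/k}.
$$
By (2) and (A.6), there is $T_k$ such that, for $T\ge T_k$,
$$
\mathrm{CVaR}_{1-T^{-\beta}}(R_T)\le\Big(\beta+\frac{d+47K}k\Big)\sqrt{T\log T}.
$$
This holds simultaneously for all $\beta\in(1/2,k]$ and all regular priors with $C_0\le k$. Take the $T_k$ strictly increasing, and at horizon $T$ use the largest $k$ with $T_k\le T$. This proves the stated bound.

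By Corollary 1, the limiting ratio to the optimum is at most $\beta/\sqrt{\beta^2-(\beta-j)^2}$, where $j$ is an element of $\{1,\dots,d\}$ nearest to $\beta$. It equals one at $\beta=1,\dots,d$. On $[1,d]$ we have $|\beta-j|\le\beta/3$, so it is at most $\sqrt{9/8}$. ∎
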